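\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=(\roman*),noitemsep}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Finitely exchangeable measure-valued P\'{o}lya urn sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A measure-valued P\'olya urn sequence records the colors drawn from an urn whose contents and reinforcements are non-null finite measures. Sariev and Savov characterized the exchangeable sequences with non-random reinforcement, using the symmetry of the first four draws. We study how many draws such a characterization needs. For non-random reinforcement, the exact number is three. Our main result shows that no number independent of the color space is enough once the reinforcement may be random. Given $k$ colors and a non-random initial composition containing all of them, every law on $k$-tuples that has the right first marginal and is sufficiently close to the i.i.d.\ law is exactly the law of the first $k$ draws, for some finitely supported reinforcement rule. Consequently, at least $k+1$ draws are needed to decide exchangeability with $k$ colors, and no finite number suffices when the initial composition has infinite support. For random reinforcement that is balanced, three draws are again enough.
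\end{abstract}

\section{Introduction}

Take an urn holding $w_0$ balls of color $0$ and $w_1$ balls of color $1$, and return each drawn ball together with one more of its color. A given string of $n$ draws containing $s$ ones then has probability
\[
\frac{(w_1)_s\,(w_0)_{n-s}}{(w_0+w_1)_n},\qquad\text{where }(a)_s=a(a+1)\cdots(a+s-1).
\]
The order of the string plays no role, so the draws are exchangeable, and the urn gives a predictive description of the Beta prior. Exchangeability amounts to infinitely many identities, and few modifications of this scheme satisfy them all; see Hill, Lane and Sudderth \cite{hill}. One may therefore hope that the identities for the first few draws imply the rest.

A natural setting for this question is that of measure-valued urns \cite{thacker,fortini,janson,mailler}, which include the urn of Blackwell and MacQueen \cite{blackwell}. The urn starts from a finite measure $\theta\nu$ on a space of colors $\X$, where $\nu$ is a probability measure. Whenever color $x$ is drawn, a finite measure is added to the contents. This measure is either a fixed $R_x$ or is sampled afresh from a law $\rho_x$. We call the sequence of drawn colors a \emph{measure-valued P\'olya urn sequence} (MVPS) in the first case, and a \emph{randomly reinforced} one (RMVPS) in the second. The urn is \emph{balanced} if the added mass is always the same.

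The non-random case is well understood. Berti et al.\ \cite{berti} showed that a balanced MVPS is exchangeable as soon as its first three draws are. Sariev and Savov \cite{ss} proved that an exchangeable MVPS is either balanced or i.i.d., and that $R$, after normalization, is a conditional distribution for $\nu$. Their proof of balance uses the first four draws, and they remark that the fourth is needed for unbalanced urns \cite[Section 2.2]{ss}. Subsequent work treats sufficientness postulates \cite{ss2}, as well as null reinforcement and conditional identity in distribution \cite{css}. All of these characterizations assume non-random reinforcement. Janson \cite{janson} showed that random reinforcement can be made non-random by enlarging the color space, but the enlarged colors need not inherit the symmetry of the original ones.

We examine how far the approach of \cite{ss} can be taken. We first show that the fourth draw can be dispensed with: three draws decide the exchangeability of any MVPS, while two do not (Theorem \ref{thm:three} and Example \ref{ex:two}). Our main result is a lower bound for random reinforcement. With $k$ colors, the laws of the first $k$ draws of RMVPSs fill a whole neighborhood of $\nu^{\otimes k}$ among the laws with first marginal $\nu$ (Theorem \ref{thm:main}). This holds even for ordinary urns that choose among finitely many integer reinforcement vectors. In particular, when $\nu$ has infinite support, an RMVPS can be exactly i.i.d.\ for any prescribed number of draws and cease to be exchangeable at the next one.

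Simple constructions are ruled out by a positivity phenomenon. Unobserved randomness in the first reinforcement adds correlation between later draws, and in a balanced urn three draws detect it (Proposition \ref{prop:balanced}). To hide this randomness, we use reinforcements on many widely separated scales, with probabilities that depend strongly on the color. The heart of the proof is a duality argument showing that no such obstruction survives, to first order, as long as the observed string is too short to contain every color.

Section \ref{sec:model} defines the models and recalls the known characterizations. Section \ref{sec:results} contains the results and examples, Section \ref{sec:proofs} the proofs, and Section \ref{sec:discussion} some open questions.

\section{The model}\label{sec:model}

\subsection{Preliminaries}

Throughout, $\X$ is a Polish space with Borel $\sigma$-algebra $\mathcal X$, $\nu$ is a probability measure on $\X$, and $\theta>0$. When $\X=\{1,\ldots,k\}$, we identify measures with vectors in $\R_+^k$.

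A sequence $(X_n)_{n\geq1}$ is \emph{$N$-exchangeable} if the law of $(X_1,\ldots,X_N)$ is invariant under permutations of the coordinates, and \emph{exchangeable} if this holds for all $N$. An exchangeable sequence is conditionally i.i.d.\ given its \emph{directing random measure} $\tilde P$ \cite[Section 3]{aldous}. It therefore satisfies
\begin{equation}\label{eq:poscor}
\E[g(X_1)g(X_2)]=\E\Bigl[\Bigl(\int g\,d\tilde P\Bigr)^2\Bigr]\geq0
\end{equation}
for every bounded measurable $g$. We say that \emph{$N$ draws decide exchangeability} in a class of sequences if every $N$-exchangeable member of the class is exchangeable.

\subsection{MVPS with non-random and random reinforcement}

A \emph{reinforcement rule} $\rho$ is a probability kernel from $\X$ to the space of non-null finite measures on $\X$. Put $\mu_0=\theta\nu$. At step $n\geq1$, given the past, draw $X_n$ from $\mu_{n-1}/\mu_{n-1}(\X)$. Then, given the past and $X_n$, draw a measure $A_n$ from $\rho_{X_n}$, and set $\mu_n=\mu_{n-1}+A_n$. We call $(X_n)_{n\geq1}$ an RMVPS$(\theta,\nu,\rho)$. It is \emph{balanced} if, for some $m>0$ and $\nu$-a.e.\ $x$, the law $\rho_x$ is concentrated on measures of mass $m$.

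When each $\rho_x$ is the unit mass at a measure $R_x$, we have $X_1\sim\nu$ and
\begin{equation}\label{eq:pred}
\Prob(X_{n+1}\in\cdot\mid X_1,\ldots,X_n)=\frac{\theta\nu(\cdot)+\sum_{i=1}^nR_{X_i}(\cdot)}{\theta+\sum_{i=1}^nR_{X_i}(\X)}.
\end{equation}
This is the MVPS$(\theta,\nu,R)$ of \cite{ss}. As there, $0<R_x(\X)<\infty$ for all $x$. We will use the first of the following two results; the second is quoted for comparison.

\begin{theorem}[Theorem 7 in \cite{berti}]\label{thm:berti}
Suppose that $R_x(\X)$ does not depend on $x$. An MVPS$(\theta,\nu,R)$ is exchangeable if and only if the measure $\nu(dy)R_y(dz)$ is symmetric in $(y,z)$ and, for $\nu$-a.e.\ $x$, so is $R_x(dy)R_y(dz)$.
\end{theorem}

\begin{theorem}[Proposition 3.1 and Theorems 3.2, 3.7, 3.9 in \cite{ss}]\label{thm:ss}
An MVPS$(\theta,\nu,R)$ is i.i.d.\ if and only if $R_x$ is a multiple of $\nu$ for $\nu$-a.e.\ $x$. If it is exchangeable but not i.i.d., then it is balanced, with added mass $m$ say, and $R/m$ is $\nu$-a.e.\ equal to a regular conditional distribution for $\nu$ given a sub-$\sigma$-algebra. In that case, $\tilde P$ has the law of $m^{-1}\int R_x\,\xi(dx)$, where $\xi$ is a Dirichlet process with parameters $(\theta/m,\nu)$.
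\end{theorem}

\section{Main results}\label{sec:results}

\subsection{Non-random case}

Our first result shows that the conclusions of Theorem \ref{thm:ss} follow from the symmetry of three draws.

\begin{theorem}\label{thm:three}
Every $3$-exchangeable MVPS is exchangeable. If it is unbalanced, then it is i.i.d.
\end{theorem}

\begin{example}[Two draws are not enough]\label{ex:two}
Let $\X=\{1,2\}$, $\theta\nu=(1,1)$, $R_1=(1,0)$ and $R_2=(1,3)$. The strings $12$ and $21$ both have probability $1/6$, so this unbalanced MVPS is $2$-exchangeable. The strings $112$ and $121$ have probabilities $1/12$ and $1/14$.
\end{example}

\subsection{Random case}

Randomness alone does not raise the number of draws, provided that the urn is balanced.

\begin{proposition}\label{prop:balanced}
If a balanced RMVPS$(\theta,\nu,\rho)$ is $3$-exchangeable, then $\rho_x$ is a unit mass for $\nu$-a.e.\ $x$, and the sequence is an exchangeable MVPS.
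\end{proposition}

Without balance, the situation is entirely different. The next theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\X=\{1,\ldots,k\}$ with $k\geq2$, let $\theta>0$, and suppose that $\nu(x)>0$ for all $x$. There exist $\eta>0$ and a finite set $\mathcal R\subset(0,\infty)^k$ with the following property. If $Q$ is a probability measure on $\X^k$ with first marginal $\nu$ and
\[
\max_{w\in\X^k}\bigl|Q(w)-\nu^{\otimes k}(w)\bigr|<\eta,
\]
then there is an RMVPS$(\theta,\nu,\rho)$, with every $\rho_x$ supported on $\mathcal R$, such that $(X_1,\ldots,X_k)\sim Q$. If $\theta\nu$ is an integer vector, then $\mathcal R$ can be taken to consist of integer vectors.
\end{theorem}

The theorem passes to general color spaces through finite partitions.

\begin{corollary}\label{cor:main}
Let $\theta>0$ and $k\geq2$, and let $C_1,\ldots,C_k$ be a measurable partition of $\X$ with $\nu(C_j)>0$ for all $j$.
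\begin{enumerate}
\item Some RMVPS$(\theta,\nu,\rho)$ is $k$-exchangeable but not exchangeable.
\item Some RMVPS$(\theta,\nu,\rho)$ has $X_1,\ldots,X_{k-1}$ i.i.d., but is not $k$-exchangeable.
\item For all sufficiently small $\varepsilon>0$ and every random probability vector $(V_1,\ldots,V_k)$ with $\E V_j=\nu(C_j)$, some RMVPS$(\theta,\nu,\rho)$ agrees in law, on its first $k$ terms, with the exchangeable sequence directed by
\[
(1-\varepsilon)\nu+\varepsilon\sum_{j=1}^kV_j\,\nu(\cdot\mid C_j).
\]
\end{enumerate}
In particular, $k$ draws do not decide exchangeability among the RMVPSs started from $\theta\nu$. If $\nu$ has infinite support, then no finite number of draws does.
\end{corollary}

\begin{remark}
In part (iii), the law of $(V_1,\ldots,V_k)$ is arbitrary apart from its mean, in contrast to the Dirichlet weights in Theorem \ref{thm:ss}. If $\nu$ is diffuse, any partition can be refined to have as many cells as we wish. Hence every random histogram of the above form can be imitated exactly for any prescribed number of draws, after sufficient shrinkage towards $\nu$.
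\end{remark}

\subsection{Random initial composition}

Theorem \ref{thm:main} concerns finitely many draws from a non-random initial composition. If $\mu_0$ may also be random, then the reinforcement can stay hidden forever. The mechanism in the next example resembles Burke's output theorem for queues \cite{burke}: the present state is independent of the past output.

\begin{example}\label{ex:burke}
Let $\X=\{1,\ldots,k\}$ with $k\geq2$. Denote by $\gamma_{n,x}$ the law of $k$ independent Gamma variables of unit scale, with shape $n+1$ at coordinate $x$ and shape $n$ elsewhere. The mixture $\gamma_n=k^{-1}\sum_x\gamma_{n,x}$ has density proportional to
\[
(u_1+\cdots+u_k)\prod_yu_y^{n-1}e^{-u_y}.
\]
Start from $\mu_0\sim\gamma_1$. After drawing $x$, add $\sum_{y\neq x}E_y\delta_y+E_x\delta_J$, where the $E_y$ are standard exponential and $J$ is uniform on $\X$, all independent and sampled afresh.

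Suppose that $\mu_{n-1}\sim\gamma_n$ is independent of $(X_1,\ldots,X_{n-1})$. Multiplying its density by $u_x/(u_1+\cdots+u_k)$ shows that $X_n$ is uniform and independent of the earlier draws, and that $\mu_{n-1}\sim\gamma_{n,x}$ given these draws and $X_n=x$. Adding $\sum_{y\neq x}E_y\delta_y$ makes all the shapes equal to $n+1$. Adding $E_x\delta_J$ then gives $\mu_n\sim\gamma_{n+1}$, whatever the draws were. By induction, $(X_n)_{n\geq1}$ is i.i.d., even though the mean reinforcement is $1/k$ for the drawn color and $1+1/k$ for each of the others.
\end{example}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Dividing $R$ by $\theta$, we may assume that $\theta=1$. Define
\[
S_x:=1+R_x(\X)>1,\qquad K_x:=\frac{\nu+R_x}{S_x},\qquad h_x:=K_x-\nu.
\]
Let $M$ and $P$ be the laws of $(X_1,X_2)$ and $(X_1,X_2,X_3)$. Both are symmetric, so $M(dx,dy)=\nu(dx)K_x(dy)=\nu(dy)K_y(dx)$. By \eqref{eq:pred},
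\begin{equation}\label{eq:P}
(S_x+S_y-1)\,P(dx,dy,dz)=M(dx,dy)\,(S_xK_x+S_yK_y-\nu)(dz).
\end{equation}
Consider the following probability measures on $\X^3$:
\begin{align*}
T_1&:=\nu(dx)K_x(dy)K_x(dz),&T_2&:=\nu(dy)K_y(dx)K_y(dz),&T_3&:=\nu(dz)K_z(dx)K_z(dy),\\
B_1&:=\nu(dx)M(dy,dz),&B_2&:=\nu(dy)M(dx,dz),&B_3&:=\nu(dz)M(dx,dy).
\end{align*}
Permuting the coordinates in \eqref{eq:P} gives
\begin{align*}
(S_x+S_y-1)P+B_3&=S_xT_1+S_yT_2,\\
(S_x+S_z-1)P+B_2&=S_xT_1+S_zT_3,\\
(S_y+S_z-1)P+B_1&=S_yT_2+S_zT_3.
\end{align*}
On the set $\{S_x,S_y,S_z\leq c\}$, where all terms are finite, we subtract the third identity from the sum of the first two. Letting $c\to\infty$, we obtain
\begin{equation}\label{eq:star}
(2S_x-1)P+B_2+B_3=2S_xT_1+B_1.
\end{equation}

Since $\nu\leq S_xK_x$ and $M$ is symmetric, $\nu\otimes\nu$ has a density $g$ with respect to $M$ such that
\begin{equation}\label{eq:g}
0\leq g(x,y)\leq\min(S_x,S_y).
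\end{equation}
Thus each measure in \eqref{eq:star} is $M(dx,dy)$ times a kernel in $dz$. Writing $\Sigma:=S_x+S_y-1$, the kernels of $P$, $T_1$, $B_1$, $B_2$ and $B_3$ are, respectively,
\[
\nu+\frac{S_xh_x+S_yh_y}{\Sigma},\qquad K_x,\qquad gK_y,\qquad gK_x,\qquad\nu.
\]
As $\mathcal X$ is countably generated, \eqref{eq:star} holds for these kernels at $M$-a.e.\ $(x,y)$, and hence at $(\nu\otimes\nu)$-a.e.\ $(x,y)$. The multiples of $\nu$ cancel, leaving
\begin{equation}\label{eq:prop}
\Bigl(\frac{S_x(2S_y-1)}{\Sigma}-g(x,y)\Bigr)h_x=\Bigl(\frac{S_y(2S_x-1)}{\Sigma}-g(x,y)\Bigr)h_y.
\end{equation}
Now observe that
\[
\frac{S_x(2S_y-1)}{\Sigma}=S_x+\frac{S_x(S_y-S_x)}{\Sigma}=S_y+\frac{(S_y-1)(S_x-S_y)}{\Sigma}.
\]
This is strictly larger than $\min(S_x,S_y)$ whenever $S_x\neq S_y$, and the same is true with $x$ and $y$ interchanged. By \eqref{eq:g}, both coefficients in \eqref{eq:prop} are then strictly positive.

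Suppose that the MVPS is unbalanced. Choose $c$ so that $C:=\{x:S_x\leq c\}$ satisfies $0<\nu(C)<1$, and fix $B\in\mathcal X$. By \eqref{eq:prop}, we have $\operatorname{sgn}h_x(B)=\operatorname{sgn}h_y(B)$ for $(\nu\otimes\nu)$-a.e.\ $(x,y)\in C\times C^c$. Hence $\operatorname{sgn}h_x(B)\in\{-1,0,1\}$ is $\nu$-a.e.\ constant on $\X$. But $\int h_x(B)\nu(dx)=0$, since $X_2\sim\nu$, so this constant is zero. Letting $B$ run through a countable generating algebra, we get $R_x=R_x(\X)\nu$ for $\nu$-a.e.\ $x$. By \eqref{eq:pred} and induction, the sequence is i.i.d.

Suppose instead that $R_x(\X)=m$ for $\nu$-a.e.\ $x$. The symmetry of $M$ means that $\nu(dy)R_y(dz)$ is symmetric. In particular, $\int R_x\,\nu(dx)=m\nu$, so $X_n\sim\nu$ for all $n$ by induction. We may therefore change $R$ on a $\nu$-null set so that $R_x(\X)=m$ everywhere. The measure $P$ is a constant multiple of
\[
\nu(dx)\bigl\{(\nu+R_x)(dy)(\nu+R_x)(dz)+\nu(dy)R_y(dz)+R_x(dy)R_y(dz)\bigr\}.
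\]
Its symmetry in $(y,z)$ forces that of $R_x(dy)R_y(dz)$ for $\nu$-a.e.\ $x$, and Theorem \ref{thm:berti} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:balanced}]
Let $m$ be the added mass, and let $R_x:=\int r\,\rho_x(dr)$. Since $X_1$ and $X_2$ have law $\nu$, both $A_1$ and $A_2$ have mass $m$ a.s. Fix $B\in\mathcal X$, and put $g:=\mathbf 1_B-\nu(B)$, $Y:=\int g\,dA_1$ and $u(x):=\int g\,dR_x$. Then $\E[Y\mid X_1]=u(X_1)$ and
\[
\E[g(X_2)\mid X_1,A_1]=\frac{Y}{\theta+m},\qquad\E[g(X_3)\mid X_1,A_1,X_2]=\frac{Y+u(X_2)}{\theta+2m}.
\]
By $3$-exchangeability, $\E[(g(X_2)-g(X_1))g(X_3)]=0$, that is,
\[
\E[g(X_2)Y]+\E[g(X_2)u(X_2)]-\E[g(X_1)u(X_1)]-\E[g(X_1)u(X_2)]=0.
\]
The two middle terms cancel, and $\E[g(X_1)u(X_2)]=\E[g(X_2)u(X_1)]$. Therefore,
\[
0=\E\bigl[g(X_2)(Y-u(X_1))\bigr]=\frac{\E[(Y-u(X_1))^2]}{\theta+m},
\]
so $A_1(B)=R_{X_1}(B)$ a.s. As $\mathcal X$ is countably generated, $\rho_x$ is the unit mass at $R_x$ for $\nu$-a.e.\ $x$. Finally, $X_2\sim\nu$ gives $\int R_x\,\nu(dx)=m\nu$. By induction, $X_n\sim\nu$ and $A_n=R_{X_n}$ a.s.\ for all $n$. The sequence is thus an MVPS, and it is exchangeable by Theorem \ref{thm:three}.
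\end{proof}

We turn to Theorem \ref{thm:main}, and assume its hypotheses until the end of its proof. We will perturb an urn that adds only random multiples of $\nu$, and whose draws are therefore i.i.d. The main task is to show that rare reinforcements of other shapes can move the law of the draws in every direction. Probabilities are non-negative, so it is not enough for the available directions to span linearly.

We say that a family of vectors \emph{positively spans} a finite-dimensional space if every vector in the space is a finite non-negative combination of its members. Such a family has a finite subfamily with the same property. For a finite family, the property means that $0$ is interior to its convex hull, so it is stable under small perturbations. Define
\[
V:=\Bigl\{z\in\R^k:\sum_x\nu(x)z(x)=0\Bigr\},\qquad\mathcal E_n:=\{\text{maps }\X^n\to V\},\qquad\mathcal E:=\bigoplus_{n=1}^{k-1}\mathcal E_n.
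\]
A \emph{test} is a triple $\tau=(x,z,\beta)$, where $x\in\X$, the vector $z\in V$ has all coordinates greater than $-1$, and $\beta=(\beta_b)_{b\in\X}$ is a family of finitely supported finite measures on $[0,\infty)$ with $\beta_b(\{0\})>0$. We write $|\beta_b|$ for the total mass of $\beta_b$. To a test we associate $\Psi_\tau\in\mathcal E$, given for $w\in\X^n$ by
\begin{equation}\label{eq:Psi}
\Psi_\tau(w):=\sum_{i:\,w_i=x}\int\frac{z}{\sigma_n}\prod_{j=i+1}^n\Bigl(1+\frac{z(w_j)}{\sigma_{j-1}}\Bigr)\prod_{l\neq i}\beta_{w_l}(dv_l),\qquad\sigma_j:=1+\sum_{l\leq j,\ l\neq i}v_l.
\end{equation}
This will be the first-order effect of a large reinforcement proportional to $(1+z)\nu$ after a draw of $x$. The variables $v_l$ are the sizes of the other reinforcements relative to it.

For a polynomial $U$ in $d+1$ vector variables and a bounded measurable vector-valued function $\varphi$ on $(0,\infty)$, put
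\[
I(U,\varphi):=\int_{s_0>\cdots>s_d>0}e^{-s_0}\,U\bigl(\varphi(s_0),\ldots,\varphi(s_d)\bigr)\,ds_0\cdots ds_d.
\]
The weight in this integral has total mass one. The next lemma is an elementary relative of the linear independence of iterated path integrals \cite{chen}. We call $\varphi$ \emph{admissible} if its coordinates are polynomials in $e^{-s}$ with non-negative coefficients.

\begin{lemma}\label{lem:inj}
If $I(U,\varphi)=0$ for all admissible $\varphi$, then $U=0$.
\end{lemma}

\begin{proof}
Given a bound on the degrees, $I(U,\varphi)$ is a polynomial in the coefficients of $\varphi$. It vanishes on an orthant, and so for coefficients of any sign. By the Weierstrass theorem, $I(U,\varphi)=0$ for all $\varphi$ continuous on $[0,\infty]$. By bounded convergence, the same holds for step functions.

Fix vectors $u_0,\ldots,u_d$ and numbers $\lambda_1,\ldots,\lambda_d>0$ with sum $t$. Cut $(0,t]$, from left to right, into intervals of lengths $\lambda_d,\ldots,\lambda_1$. Let $\varphi$ take the values $u_d,\ldots,u_1$ on these intervals, and the value $u_0$ on $(t,\infty)$. The region $s_0\leq t$ contributes $O(t^{d+1})$ to the integral. The region where $p_0\geq1$ of the points $s_0,\ldots,s_d$ exceed $t$, and $p_j$ of them lie in the interval of length $\lambda_j$ for each $j$, contributes
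\[
e^{-t}\,U(\underbrace{u_0,\ldots,u_0}_{p_0},\ldots,\underbrace{u_d,\ldots,u_d}_{p_d})\prod_{j=1}^d\frac{\lambda_j^{p_j}}{p_j!}.
\]
The sum of these terms is $e^{-t}$ times a polynomial in $\lambda$ of degree at most $d$. This polynomial is $O(t^{d+1})$ as $t\to0$, so it is zero. Its coefficient of $\lambda_1\cdots\lambda_d$ is $U(u_0,\ldots,u_d)$.
\end{proof}

\begin{lemma}\label{lem:key}
If $1\leq n<k$, then the restrictions of the $\Psi_\tau$ to $\X^n$ positively span $\mathcal E_n$.
\end{lemma}

\begin{proof}
Suppose not. A proper convex cone lies in a closed half-space, so there is a non-zero $\Lambda\in\mathcal E_n$ such that
\begin{equation}\label{eq:dual}
\sum_{w\in\X^n}\langle\Lambda(w),\Psi_\tau(w)\rangle\geq0\qquad\text{for all tests }\tau,
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. By continuity, \eqref{eq:dual} remains true without the requirement $\beta_b(\{0\})>0$.

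Fix $w^*$ with $\Lambda(w^*)\neq0$, and let $J$ be the set of colors in $w^*$. From now on we take $x\in J$ and $\beta_b=0$ for $b\notin J$, so that only $w\in J^n$ contribute to \eqref{eq:dual}. Since $|J|\leq n<k$, there exists
\begin{equation}\label{eq:zcirc}
z^\circ\in V\quad\text{with}\quad z^\circ(b)=1\text{ for all }b\in J.
\end{equation}

\emph{Step 1: expansion in $z$.} For $0\leq d\leq n$, define a polynomial in $F_0,\ldots,F_d\in\R^J$ and $z\in V$ by
\[
H_d(F_0,\ldots,F_d;z):=\sum_{w\in J^n}\langle\Lambda(w),z\rangle\sum_{1\leq j_1<\cdots<j_d\leq n}\ \prod_{m=1}^dz(w_{j_m})\prod_{m=0}^d\ \prod_{j_m\leq l<j_{m+1}}F_m(w_l),
\]
with the conventions $j_0=1$ and $j_{d+1}=n+1$. It is homogeneous of degree $d+1$ in $z$. We write $\partial_x$ for the derivative with respect to the variable $F_0(x)$.

Expand the product over $j$ in \eqref{eq:Psi}. The term indexed by $i<j_1<\cdots<j_d\leq n$ contains the factor
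\[
\prod_{m=0}^d\frac1{\sigma_{j_{m+1}-1}}=\int_{s_0>\cdots>s_d>0}e^{-s_0}\prod_{m=0}^d\ \prod_{j_m\leq l<j_{m+1},\ l\neq i}e^{-s_mv_l}\,ds_0\cdots ds_d.
\]
To see this identity, write the $m$th factor on the left as $\int_0^\infty\exp(-u_m\sigma_{j_{m+1}-1})\,du_m$, as in the continuous-time embedding of urns \cite{athreya}, and substitute $s_m=u_m+\cdots+u_d$. Integrating over the $v_l$ replaces $e^{-s_mv_l}$ by $\varphi(s_m)(w_l)$, where
\[
\varphi(s)(b):=\int e^{-sv}\beta_b(dv),\qquad b\in J.
\]
Summing over all $i<j_1$ with $w_i=x$, with the $i$th factor omitted, amounts to applying $\partial_x$. Hence \eqref{eq:dual} becomes
\begin{equation}\label{eq:expand}
\sum_{d=0}^nI\bigl(\partial_xH_d(\,\cdot\,;z),\varphi\bigr)\geq0.
\end{equation}
This holds for all $x\in J$, all $z\in V$ near $0$, and all admissible $\varphi$, since the latter are the Laplace transforms of finitely supported measures on the non-negative integers.

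We will prove by induction that $H_d=0$ for $d=0,\ldots,n$. If $H_e=0$ for all $e<d$, then replacing $z$ by $tz$ in \eqref{eq:expand}, dividing by $t^{d+1}$ and letting $t\downarrow0$ gives
\begin{equation}\label{eq:pos}
I\bigl(\partial_xH_d(\,\cdot\,;z),\varphi\bigr)\geq0\qquad\text{for all }x\in J,\ z\in V\text{ and admissible }\varphi.
\end{equation}
For $d=0$, the left-hand side is linear in $z$, so it vanishes. Lemma \ref{lem:inj} gives $\partial_xH_0=0$ for all $x\in J$. As $H_0$ is homogeneous of degree $n\geq1$ in $F_0$, we conclude that $H_0=0$. In the next two steps, we assume that $1\leq d\leq n$ and $H_0=\cdots=H_{d-1}=0$.

\emph{Step 2: a telescoping identity.} For $t\in\R$ and $1\leq j\leq n+1$,
\[
\sum_{i<j}tz(w_i)\prod_{l<i}\bigl(1-tz(w_l)\bigr)=1-\prod_{l<j}\bigl(1-tz(w_l)\bigr).
\]
Let $(1-tz)F_1$ denote the coordinatewise product on $J$. Applying the identity to the sum over $j_1$ in $H_d$, with $j=j_2$, we get
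\[
tH_d\bigl((1-tz)F_1,F_1,\ldots,F_d;z\bigr)=H_{d-1}(F_1,F_2,\ldots,F_d;z)-H_{d-1}\bigl((1-tz)F_1,F_2,\ldots,F_d;z\bigr).
\]
The right-hand side is zero. Thus, identically in all variables,
\begin{equation}\label{eq:ray}
H_d\bigl((1-tz)F_1,F_1,\ldots,F_d;z\bigr)=0.
\end{equation}

\emph{Step 3: expansion around constant vectors.} Suppose that $H_d\neq0$. Let $\mathbf 1\in\R^J$ be the vector of ones, and substitute
\begin{equation}\label{eq:subst}
F_m=a_m\mathbf 1+\varepsilon G_m\quad(0\leq m\leq d),\qquad z=z^\circ+\varepsilon y,
\end{equation}
where $a_m\in\R$, $G_m\in\R^J$ and $y\in V$. The resulting polynomial $\widehat H$ is not zero, since the substitution is onto when $\varepsilon=1$. We can therefore write
\[
\widehat H=\varepsilon^pU_p+\varepsilon^{p+1}U_{p+1}+\cdots,\qquad U_p\neq0,
\]
where the coefficients are polynomials in $(a_0,G_0),\ldots,(a_d,G_d)$ and $y$. By the chain rule, at the point \eqref{eq:subst},
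\begin{equation}\label{eq:chain}
\varepsilon\,\partial_xH_d=\frac{\partial\widehat H}{\partial G_0(x)},\qquad\sum_{x\in J}\partial_xH_d=\frac{\partial\widehat H}{\partial a_0}.
\end{equation}

Fix $y$ and an admissible function $(a,G)$ with values in $\R\times\R^J$. For $\varepsilon>0$, the function $\varphi=a\mathbf 1+\varepsilon G$ is admissible. Take this $\varphi$ and $z=z^\circ+\varepsilon y$ in \eqref{eq:pos}. The resulting numbers, indexed by $x\in J$, are non-negative, and their sum is $O(\varepsilon^p)$ by the second identity in \eqref{eq:chain}. So each of them is $O(\varepsilon^p)$. The first identity in \eqref{eq:chain} now gives
\[
I\Bigl(\frac{\partial\widehat H}{\partial G_0(x)},(a,G)\Bigr)=O(\varepsilon^{p+1}),\qquad\text{and hence}\qquad I\Bigl(\frac{\partial U_p}{\partial G_0(x)},(a,G)\Bigr)=0.
\]
By Lemma \ref{lem:inj}, applied for each $x$ and $y$, the polynomial $U_p$ does not depend on $G_0$.

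On the other hand, by \eqref{eq:zcirc}, the point \eqref{eq:subst} satisfies $F_0=(1-tz)F_1$ if we choose
\[
a_0=(1-t)a_1,\qquad G_0=(1-t)G_1-ty\,(a_1\mathbf 1+\varepsilon G_1).
\]
For this choice $\widehat H=0$, by \eqref{eq:ray}. Divide by $\varepsilon^p$ and let $\varepsilon\to0$. Since $U_p$ does not depend on $G_0$, we find that it vanishes whenever $a_0=(1-t)a_1$ for some $t$, and so whenever $a_1\neq0$. Thus $U_p=0$, a contradiction. This completes the induction.

Finally,
\[
0=H_n=\sum_{w\in J^n}\langle\Lambda(w),z\rangle\prod_{m=1}^nz(w_m)F_m(w_m).
\]
Distinct strings give distinct monomials in the $F_m$, so $\langle\Lambda(w^*),z\rangle\prod_mz(w^*_m)=0$ for all $z\in V$. This is impossible, because each factor is a non-zero linear form on $V$.
\end{proof}

Lemma \ref{lem:key} allows a different $\beta$ for each test and treats one length $n$ at a time. To fit the tests into a single urn, we have to order them and to treat all lengths at once.

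\begin{lemma}\label{lem:order}
There are tests $\tau_j=(x_j,z_j,\beta^j)$, $j=1,\ldots,N$, such that $\Psi_{\tau_1},\ldots,\Psi_{\tau_N}$ positively span $\mathcal E$ and, for every $b\in\X$,
\begin{equation}\label{eq:order}
|\beta^{j-1}_b|\leq\beta_b^{j}(\{0\})\quad(2\leq j\leq N),\qquad|\beta^N_b|\leq1.
\end{equation}
\end{lemma}

\begin{proof}
For each $n<k$, Lemma \ref{lem:key} provides a finite list $\mathcal T_n$ of tests whose $\mathcal E_n$-components positively span $\mathcal E_n$. Replacing $\beta$ by $c\beta$, with $c>0$, multiplies the $\mathcal E_m$-component of $\Psi_\tau$ by $c^{m-1}$. Since all the measures charge $0$, we may rescale the tests one by one so that the first inequality in \eqref{eq:order} holds within each list.

Now multiply all the measures in $\mathcal T_n$ by $h^{2(k-n)}$. For small $h>0$, the concatenation of $\mathcal T_1,\ldots,\mathcal T_{k-1}$ satisfies \eqref{eq:order}. To check positive spanning, multiply the vectors coming from $\mathcal T_n$ by $h^{n^2-2n+2k}$, and apply the automorphism of $\mathcal E$ that multiplies $\mathcal E_m$ by $h^{m^2-2km}$. Neither operation affects the property. The $\mathcal E_m$-component of a vector from $\mathcal T_n$ has now been multiplied, in total, by $h$ to the power
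\[
2(k-n)(m-1)+(n^2-2n+2k)+(m^2-2km)=(m-n)^2.
\]
As $h\to0$, the vectors from $\mathcal T_n$ therefore converge to their original $\mathcal E_n$-components. The limiting family positively spans $\mathcal E$, and hence so does the family for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first encode laws as elements of $\mathcal E$. Let $Q$ be a probability measure on $\X^k$ with first marginal $\nu$. For $w\in\X^n$ with $n\leq k$, let $\ell(w)$ be the $Q$-probability that the first $n$ coordinates equal $w$, divided by $\nu^{\otimes n}(w)$. Define $\Delta_Q\in\mathcal E$ by
\[
\Delta_Q(w)(y):=\ell(w_1,\ldots,w_n,y)-\ell(w),\qquad w\in\X^n,\ y\in\X,\ 1\leq n<k.
\]
The map $Q\mapsto\Delta_Q$ is continuous and vanishes at $\nu^{\otimes k}$. It is injective, because $\ell=1$ on strings of length one.

For a non-zero $\mu\in\R^k_+$, define $q(\mu)\in V$ by
\[
q(\mu)(y):=\frac{\mu(y)}{\mu(\X)\nu(y)}-1.
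\]
The function $q$ is bounded and vanishes on multiples of $\nu$. Given $w\in\X^n$ and reinforcements $r=(r_1,\ldots,r_n)$, put $\mu_j=\theta\nu+r_1+\cdots+r_j$ and
\[
\Gamma_w(r):=q(\mu_n)\prod_{j=2}^n\bigl(1+q(\mu_{j-1})(w_j)\bigr)\in V.
\]
If $Q$ is the law of the first $k$ draws of an RMVPS$(\theta,\nu,\rho)$, then, by the definition of the process,
\begin{equation}\label{eq:Delta}
\Delta_Q(w)=\int\Gamma_w(r)\prod_{l=1}^n\rho_{w_l}(dr_l).
\end{equation}
It is thus enough to show that \eqref{eq:Delta} covers a neighborhood of $0$ in $\mathcal E$ as $\rho$ ranges over the rules supported on a suitable finite set.

\emph{Step 1: the unperturbed rule.} Take the tests from Lemma \ref{lem:order}, put $\beta^0:=0$, and let $L$ be a large integer. Write $[c]$ for the unit mass at the vector $\lceil c\rceil\theta\nu$. For $b\in\X$, define
\[
\pi_b:=\sum_{j=1}^N\Bigl\{\bigl(\beta_b^j(\{0\})-|\beta_b^{j-1}|\bigr)\,[L^{2j-1}]+\sum_{v>0}\beta^j_b(\{v\})\,[L^{2j}v]\Bigr\}+\bigl(1-|\beta_b^N|\bigr)\,[L^{2N+1}].
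\]
By \eqref{eq:order}, this is a probability measure. The weights in this finite sum do not depend on $L$. If $W\theta\nu\sim\pi_b$, then, for each $j$,
\begin{equation}\label{eq:limit}
\text{the law of }W/L^{2j}\text{ converges on }[0,\infty]\text{ to }\beta_b^j+(1-|\beta^j_b|)\delta_\infty\text{ as }L\to\infty.
\end{equation}

\emph{Step 2: the rare reinforcements.} For $j=1,\ldots,N$, define $r^{(j)}\in(0,\infty)^k$ and $\Phi_j\in\mathcal E$ by
\[
r^{(j)}(y):=\bigl\lceil L^{2j}\theta\nu(y)(1+z_j(y))\bigr\rceil,\qquad
\Phi_j(w):=\sum_{i:\,w_i=x_j}\int\Gamma_w(r)\,\delta_{r^{(j)}}(dr_i)\prod_{l\neq i}\pi_{w_l}(dr_l).
\]
We claim that $\Phi_j\to\Psi_{\tau_j}$ as $L\to\infty$. Each integral is a finite sum, and in each of its terms $r_l=W_l\theta\nu$ with $W_l/L^{2j}\to v_l\in[0,\infty]$, for $l\neq i$. If some $v_l$ is infinite, then $q(\mu_n)\to0$, so $\Gamma_w(r)\to0$. Otherwise, $q(\mu_m)=0$ for $m<i$, while for $m\geq i$,
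\[
\frac{\mu_m(y)}{\theta L^{2j}}\longrightarrow\nu(y)\bigl(\sigma_m+z_j(y)\bigr),\qquad\text{so that}\qquad q(\mu_m)\longrightarrow\frac{z_j}{\sigma_m}.
\]
The claim follows from \eqref{eq:Psi} and \eqref{eq:limit}. We fix $L$ so large that $\Phi_1,\ldots,\Phi_N$ positively span $\mathcal E$. Let $\mathcal R$ consist of the vectors $r^{(j)}$ and the atoms of the $\pi_b$. These are integer vectors if $\theta\nu$ is.

\emph{Step 3: an exact solution.} For $t\in\R^N$, set
\[
\rho^t_x:=\pi_x+\sum_{j:\,x_j=x}t_j\bigl(\delta_{r^{(j)}}-\pi_x\bigr).
\]
This is a reinforcement rule supported on $\mathcal R$ whenever all $t_j\geq0$ and $\sum_jt_j\leq1$. Let $\Delta(t)$ be the right-hand side of \eqref{eq:Delta} for $\rho=\rho^t$, which is a polynomial in $t$. Since $\Gamma_w(r)=0$ when all $r_l$ are multiples of $\nu$, we have $\Delta(0)=0$ and $(\partial\Delta/\partial t_j)(0)=\Phi_j$. Therefore $f(\varepsilon,t):=\Delta(\varepsilon t)/\varepsilon$ extends to a polynomial with
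\[
f(0,t)=\sum_{j=1}^Nt_j\Phi_j.
\]
As $-\sum_j\Phi_j$ is a non-negative combination of the $\Phi_j$, there is $t^*\in(0,\infty)^N$ with $f(0,t^*)=0$. Moreover, the derivative of $f$ in $t$ at $(0,t^*)$ maps onto $\mathcal E$.

Let $O$ be a bounded neighborhood of $t^*$ in $(0,\infty)^N$. By the implicit function theorem, there is $\delta>0$ such that the equation $f(\varepsilon,t)=e$ has a solution $t\in O$ whenever $|\varepsilon|<\delta$ and $e\in\mathcal E$ satisfies $\|e\|<\delta$. Fix $\varepsilon\in(0,\delta)$ so small that $\varepsilon\sum_jt_j\leq1$ on $O$. Then every element of $\mathcal E$ of norm less than $\varepsilon\delta$ is equal to \eqref{eq:Delta} for some reinforcement rule $\rho^{\varepsilon t}$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Apply Theorem \ref{thm:main} to $\bar\nu:=(\nu(C_1),\ldots,\nu(C_k))$. Given a rule $\bar\rho$ on $\{1,\ldots,k\}$ that realizes a law $Q$, define $\rho_x$, for $x\in C_j$, as the image of $\bar\rho_j$ under $r\mapsto\sum_ir(i)\nu(\cdot\mid C_i)$. Then $\mu_n=\sum_i\mu_n(C_i)\nu(\cdot\mid C_i)$ for all $n$. Hence the indices of the cells containing $X_1,X_2,\ldots$ form an RMVPS$(\theta,\bar\nu,\bar\rho)$, and
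\[
(X_1,\ldots,X_k)\sim\sum_wQ(w)\,\nu(\cdot\mid C_{w_1})\otimes\cdots\otimes\nu(\cdot\mid C_{w_k}).
\]
It remains to choose $Q$. Let $g$ be a non-zero function on $\{1,\ldots,k\}$ with $\bar\nu$-mean zero, and let $\varepsilon>0$ be small.

For (i), let $Q$ have density $1-\varepsilon\sum_{i<j}g(w_i)g(w_j)$ with respect to $\bar\nu^{\otimes k}$. This law is symmetric, but $g(w_1)g(w_2)$ has negative mean under it. By \eqref{eq:poscor}, the infinite sequence is not exchangeable.

For (ii), take the density $1+\varepsilon g(w_k)$. The first $k-1$ coordinates are i.i.d.\ with law $\bar\nu$, while the last has a different law.

For (iii), take $Q=\E\bigl[((1-\varepsilon)\bar\nu+\varepsilon(V_1,\ldots,V_k))^{\otimes k}\bigr]$. It has first marginal $\bar\nu$ and is within $k\varepsilon$ of $\bar\nu^{\otimes k}$ at every point.

Finally, if $\nu$ has infinite support, then partitions as in the statement exist for every $k$.
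\end{proof}

\section{Discussion}\label{sec:discussion}

For urns with a non-random initial composition, the number of draws that decides exchangeability is: 1) exactly three for non-random reinforcement; 2) at most three for balanced random reinforcement; 3) at least $k+1$ for random reinforcement with $k$ colors, and not finite when $\nu$ has infinite support. Thus the hypothesis in \cite{ss} can be weakened to the symmetry of three draws, but no criterion based on the symmetry of a fixed number of draws extends to all randomly reinforced urns.

Two questions remain open here. We do not know whether some finite number of draws, depending on $k$, decides exchangeability with $k$ colors; our construction stops at $k$ draws because \eqref{eq:zcirc} requires a color that is missing from the string. We also do not know whether the phenomenon in Example \ref{ex:burke} can occur with a non-random initial composition, that is, whether an RMVPS can be i.i.d.\ for all time although its reinforcements are not almost surely multiples of $\nu$.

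\end{document}
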